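# Sharp rates of convergence of trust region algorithms for nonsmooth optimization with bounded iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan's family of trust region algorithms for minimizing $h(f(x))$, with $h$ convex, is studied when the iterates stay in a bounded subset of $\mathbb R^n$. Let $M_k\ge1$ be a nondecreasing bound on the second derivative approximations. We show that, if $h$ is semialgebraic and $f$ has $r\ge3$ continuous derivatives, then the sum of $1/M_k$ over the iterations before the stationarity measure falls below $\delta$ is $O(\delta^{-\beta})$, where $\beta=1+\min\{1,(n-1)/(r-1)\}$ and the constant depends on $n$. This improves on the usual order $\delta^{-2}$ when $r>n$. Examples show that the bound is attained, apart from a logarithmic factor when $r=n$, and that it can fail for a general convex $h$.

## 1. Introduction

We seek to minimize $F(x)=h(f(x))$, where $h:\mathbb R^m\to\mathbb R$ is convex and $f:\mathbb R^n\to\mathbb R^m$ has a continuous Jacobian $J(x)$. Vector and matrix norms are 2-norms. We write

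$$\ell(x,d)=h(f(x)+J(x)d),\qquad \psi(x)=F(x)-\min_{\|d\|\le1}\ell(x,d).\tag{1.1}$$

The stationary points are the zeros of $\psi$.

The algorithms are those of Yuan (1985). Iteration $k$ starts from a point $x_k$, a step bound $\Delta_k>0$ and a symmetric matrix $B_k$, which define the model $\phi_k(d)=\ell(x_k,d)+\frac12d^TB_kd$. The trial step satisfies $\|d_k\|\le\Delta_k$ and

$$\mathrm{pred}_k:=\phi_k(0)-\phi_k(d_k)\ge c_1\Big[\phi_k(0)-\min_{\|d\|\le\Delta_k}\phi_k(d)\Big].\tag{1.2}$$

The iteration belongs to Case A if $d_k$ is a local minimizer of $\phi_k$ in the trust region, and to Case B if it is not.

Put $\mathrm{ared}_k=F(x_k)-F(x_k+d_k)$. The next point is $x_k+d_k$ if $\mathrm{ared}_k\ge c_2\,\mathrm{pred}_k$, it is $x_k$ if $\mathrm{ared}_k\le0$, and otherwise it may be either. We call the iteration *successful* if $\mathrm{ared}_k\ge c_3\,\mathrm{pred}_k$. The step bounds never exceed a constant $\bar\Delta$, and they obey

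$$\begin{aligned}
c_4\|d_k\|&\le\Delta_{k+1}\le c_5\Delta_k&&\text{after an unsuccessful iteration},\\
\|d_k\|&\le\Delta_{k+1}\le c_6\Delta_k&&\text{after a successful iteration in Case A},\\
\Delta_k&\le\Delta_{k+1}\le c_6\Delta_k&&\text{after a successful iteration in Case B}.
\end{aligned}\tag{1.3}$$

Here $0<c_1<1$, $0<c_2<c_3<1$ and $0<c_4\le c_5<1\le c_6$. Throughout, $\{M_k\}$ is any nondecreasing sequence with $M_k\ge\max\{1,\|B_k\|\}$.

Extending a theorem of Powell (1984) for smooth functions, Yuan (1985) proves that, if the iterates are bounded and $\psi(x_k)\ge\delta>0$ for all $k$, then $\sum1/M_k$ is finite. Hence $\liminf\psi(x_k)=0$ when $\|B_k\|=O(k)$. Results of the same kind for other algorithms are given by Toint (1988), by Grapiglia, Yuan and Yuan (2015) and by Rieussec and Bastin (2026).

Later work counts the iterations that are needed to achieve $\psi(x_k)<\delta$ when first derivatives are Lipschitz continuous. Cartis, Gould and Toint (2011) obtain $O(\delta^{-2})$ for a first order trust region method applied to $h(f(x))$. For smooth problems with $\|B_k\|=O(k^\alpha)$, Diouane, Habiboullah and Orban (2024) obtain $O(\delta^{-2/(1-\alpha)})$ if $\alpha<1$ and $\exp(O(\delta^{-2}))$ if $\alpha=1$; see also Leconte and Orban (2023). These counts all correspond to the estimate $\sum1/M_k=O(\delta^{-2})$. The examples that show the last two to be sharp have iterates that do not stay in a fixed bounded set as $\delta\to0$. For a fixed smooth problem and bounded matrices, Gratton, Sim and Toint (2024) refine $O(\delta^{-2})$ to $o(\delta^{-2})$.

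Smaller exponents are known in other settings. Josz (2023) obtains the exponent 1 for the gradient method on smooth semialgebraic or definable functions with bounded trajectories. Vavasis (1993) and Bubeck and Mikulincer (2020) obtain dimension dependent exponents for specially designed algorithms.

We show that boundedness of the iterates lowers the exponent for the whole of Yuan's family when the data are regular enough. In Section 2 we first bound $\sum1/M_k$, under Yuan's hypotheses alone, in terms of the measure of the nearly stationary *values* of $F$. We then suppose that the graph of $h$ is semialgebraic, that is, a finite union of sets described by finitely many polynomial equations and inequalities. This covers the 1-, 2- and $\infty$-norms, all polyhedral functions, and smooth optimization. If $f$ is of class $C^r$ with $r\ge3$, we deduce that

$$\sum_{k=1}^N\frac1{M_k}=O(\delta^{-\beta}),\qquad \beta=1+\min\Big\{1,\frac{n-1}{r-1}\Big\},\tag{1.4}$$

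whenever $\psi(x_k)\ge\delta$ for $k\le N$. For instance, $\beta=3/2$ when $n=2$ and $r=3$. Every exponent greater than 1 is valid if $f\in C^\infty$, and the exponent is 1 if $f$ is polynomial. Unlike the constants in the bounds of order $\delta^{-2}$, ours depend on $n$ and on the region that contains the iterates. Section 3 shows that $\beta$ cannot be reduced.

Let $D$ be a closed cube that contains the iterates under consideration. All cubes have sides parallel to the axes. Let $D'$ be the set of points within distance 1 of $D$, and let $\Omega$ be the smallest cube that contains all points within distance $2+\bar\Delta$ of $D$.

A finite convex function is Lipschitz continuous on bounded sets (Rockafellar, 1970, Theorem 10.4). We let $L\ge1$ be a Lipschitz constant of $h$ on an open ball that contains $f(x)+J(x)d$ for all $x\in\Omega$ and $\|d\|\le2+\bar\Delta$. We put $G=L\max\{1,\max_\Omega\|J\|\}$, and we let $\omega$ be the modulus of continuity of $J$ on $\Omega$. If $x,x+d\in\Omega$ and $\|d\|\le2+\bar\Delta$, then

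$$|\ell(x,d)-F(x)|\le G\|d\|,\qquad |F(x+d)-\ell(x,d)|\le L\,\omega(\|d\|)\,\|d\|.\tag{1.5}$$

## 2. The Result

In this section $0<\delta\le1$, and $N$ is an integer such that

$$x_k\in D,\qquad\psi(x_k)\ge\delta\qquad(k=1,\dots,N).\tag{2.1}$$

The set of successful iterations $k\le N$ is denoted by $S$. We put $\kappa=c_1(1-c_3)/4$ and fix a number $\tau$ satisfying

$$0<\tau\le\min\{\delta,\Delta_1\},\qquad L\,\omega(\tau)\le\kappa\delta,\tag{2.2}$$

which is possible because $J$ is uniformly continuous on $\Omega$. We measure stationarity on the scale $\tau$ by the continuous function

$$\chi(x)=\psi(x,\tau)/\tau,\qquad\text{where}\quad\psi(x,t)=F(x)-\min_{\|d\|\le t}\ell(x,d).$$

The convexity of $\ell(x,\cdot)$ makes $\psi(x,t)/t$ nonincreasing in $t$. Together with (1.5), this gives

$$\psi(x)\le\chi(x)\le G,\qquad\psi(x,2\tau)\le2\tau\chi(x)\qquad(x\in D').\tag{2.3}$$

The first two lemmas adapt Lemmas 2.1–2.4 of Yuan (1985), keeping track of $\delta$. The third is the counting argument of Powell (1984).

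**Lemma 2.1** *If $k\le N$ and $0<t\le\min\{\Delta_k,\tau/M_k\}$, then $\mathrm{pred}_k\ge\frac12c_1\chi(x_k)\,t$.*

**Proof** Let $u$ minimize $\ell(x_k,u)$ subject to $\|u\|\le\tau$. The vector $d=(t/\tau)u$ lies in the trust region. Convexity and the inequalities $M_kt\le\tau\le\delta\le\chi(x_k)$ give

$$\phi_k(0)-\phi_k(d)\ge t\chi(x_k)-\tfrac12M_kt^2\ge\tfrac12t\chi(x_k).$$

Now apply (1.2). □

**Lemma 2.2** *Let $c_7=\min\{c_4\kappa,\,1/(G+1+\bar\Delta)\}$. Then $\Delta_k\ge c_7\tau/M_k$ for $k\le N$.*

**Proof** The case $k=1$ follows from (2.2). Suppose that the bound holds for some $k<N$. Since $M_{k+1}\ge M_k$, it suffices to show that $\Delta_{k+1}\ge c_7\tau/M_k$.

First let iteration $k$ be unsuccessful. Lemma 2.1 shows that $\mathrm{pred}_k>0$, so $d_k\ne0$. If $\|d_k\|\le\kappa\tau/M_k$, then the same lemma gives $\mathrm{pred}_k\ge\frac12c_1\delta\|d_k\|$. By (1.5) and (2.2) we would then have

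$$\mathrm{pred}_k-\mathrm{ared}_k\le L\omega(\tau)\|d_k\|+\tfrac12M_k\|d_k\|^2<2\kappa\delta\|d_k\|\le(1-c_3)\,\mathrm{pred}_k,$$

and the iteration would be successful. Hence $\Delta_{k+1}\ge c_4\|d_k\|\ge c_4\kappa\tau/M_k$.

Now let the iteration be successful. We may assume that $\Delta_{k+1}<\Delta_k$, so we are in Case A with $\|d_k\|<\Delta_k$. Then $d_k$ is an unconstrained local minimizer of $\phi_k$, and $-B_kd_k$ is a subgradient of $\ell(x_k,\cdot)$ at $d_k$. For $\|u\|\le1$ it follows that

$$\ell(x_k,u)\ge\ell(x_k,d_k)-(B_kd_k)^T(u-d_k)\ge F(x_k)-[G+(1+\bar\Delta)M_k]\,\|d_k\|.$$

Thus $\tau\le\psi(x_k)\le(G+1+\bar\Delta)M_k\|d_k\|$, and $\Delta_{k+1}\ge\|d_k\|\ge c_7\tau/M_k$. □

**Lemma 2.3** *Let $q$ be a positive integer such that $\mu=c_6^{1/q}c_5^{1-1/q}<1$. Then*

$$\sum_{k=1}^N\frac1{M_k}\le\frac{\bar\Delta}{c_7(1-\mu)\tau}+q\sum_{k\in S}\frac1{M_k}.$$

**Proof** If at most $(k-1)/q$ of the first $k-1$ iterations are successful, then (1.3) and Lemma 2.2 give $c_7\tau/M_k\le\Delta_k\le\bar\Delta\mu^{k-1}$. These indices contribute at most the first term on the right.

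Any other $k\le N$ is preceded by at least $\lceil k/q\rceil$ successful iterations. If $j$ is the $\lceil k/q\rceil$-th of them, then $1/M_k\le1/M_j$. Each $j\in S$ arises in this way from at most $q$ values of $k$. □

We now turn to the nearly stationary values of $F$. Define the compact sets

$$V(s)=\{F(y):\ y\in D',\ \chi(y)\le s\}\qquad(s>0),$$

and, writing $|\cdot|$ for Lebesgue measure on the line, put

$$I=\int_\delta^\infty\frac{|V(s)|}{s^2}\,ds.\tag{2.4}$$

**Lemma 2.4** *If $x\in D$ and $\chi(x)\ge\delta$, then $V(3\chi(x))$ contains the interval $[F(x)-\frac12\tau\chi(x),\,F(x)]$.*

**Proof** Let $u$ minimize $\ell(x,u)$ subject to $\|u\|\le\tau$. By (1.5) and (2.2),

$$F(x+u)\le F(x)-\tau\chi(x)+\kappa\delta\tau\le F(x)-\tfrac12\tau\chi(x).$$

Hence each number in the interval equals $F(y)$ for some $y$ on the segment from $x$ to $x+u$. For this $y$ and any $\|d\|\le\tau$, the vectors $f(y)+J(y)d$ and $f(x)+J(x)(y-x+d)$ differ in norm by at most $2\tau\omega(\tau)$. Using (2.3) and $F(y)\le F(x)$, we find

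$$\ell(y,d)\ge\ell(x,y-x+d)-2\kappa\delta\tau\ge F(y)-2\tau\chi(x)-2\kappa\delta\tau.$$

Therefore $\chi(y)\le2\chi(x)+2\kappa\delta\le3\chi(x)$. □

**Theorem 2.5** *Let $h$ be convex, let $f$ be continuously differentiable, and let (2.1) and (2.2) hold. Then*

$$\sum_{k=1}^N\frac1{M_k}\le c_8\,\frac{1+I}{\tau},\tag{2.5}$$

*where $c_8$ depends only on $c_1,\dots,c_6$, $\bar\Delta$ and $G$.*

**Proof** Put $c_9=\frac12c_1c_3c_7\le\frac12$, and for $k\in S$ let

$$T_k=\big(F(x_k)-c_9\tau\chi(x_k)/M_k,\ F(x_k)\big].$$

Lemma 2.2 allows us to take $t=c_7\tau/M_k$ in Lemma 2.1, so $T_k\subset(F(x_{k+1}),F(x_k)]$. The values $F(x_k)$ never increase, and hence these intervals are disjoint. Moreover, $T_k\subset V(3\chi(x_k))$ by Lemma 2.4.

It follows that $|V(s)|$ is at least the sum of $|T_k|$ over those $k\in S$ with $3\chi(x_k)\le s$. Since $3\chi(x_k)\ge\delta$, integration gives

$$I\ge\sum_{k\in S}|T_k|\int_{3\chi(x_k)}^\infty\frac{ds}{s^2}=\frac{c_9\tau}3\sum_{k\in S}\frac1{M_k}.$$

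Lemma 2.3 completes the proof. □

The crude estimate

$$I\le\big(\max_{D'}F-\min_{D'}F\big)\big/\delta\tag{2.6}$$

is always valid. Because the right side of (2.5) does not depend on $N$, Theorem 2.5 contains Yuan's theorem. If $J$ is Lipschitz continuous, then $\tau$ can be proportional to $\delta$, and (2.6) gives the order $\delta^{-2}$.

To improve on (2.6) we use the following standard facts (see van den Dries and Miller, 1996).

(a) A set that is defined from semialgebraic sets by Boolean operations and quantifiers over real variables is semialgebraic.

(b) If $A\subset\mathbb R^i\times\mathbb R^j$ is semialgebraic, then the number of connected components of the fibre $\{v:(\pi,v)\in A\}$ is bounded independently of $\pi$. There is also a semialgebraic function of $\pi$ that selects a point from each nonempty fibre.

(c) After removal of finitely many points, the domain of a real semialgebraic function of one variable is a finite union of open intervals. On each of them the function is $C^1$, and its derivative is everywhere positive, everywhere negative or identically zero.

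The next proof follows a curve that meets each level of a function where its slope is least. For smooth functions this idea is found in Kurdyka (1998) and in D'Acunto and Kurdyka (2021). The additional variable $z$ is needed here because a small change in $f$ can cause a large change in the subdifferential $\partial h(f)$.

**Lemma 2.6** *Let $h$ be convex and semialgebraic, and let $p$ be a positive integer. There is a constant $K$, depending only on $h$, $n$ and $p$, with the following property.*

*Let $P:\mathbb R^n\to\mathbb R^m$ be a polynomial map of degree at most $p$, with Jacobian $P'$. Let $Q$ be a closed cube of side at most $\rho$, let $b\ge0$, and define*

$$E=\{(y,z,\lambda):\ y\in Q,\ \|z\|\le b,\ \|\lambda\|\le L,\ \lambda\in\partial h(P(y)+z)\},$$

$$W(s)=\{h(P(y)+z):\ (y,z,\lambda)\in E,\ \|P'(y)^T\lambda\|\le s\}.$$

*Then each $W(s)$ has at most $K$ connected components, and for every $\eta>0$*

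$$\int_\eta^\infty\frac{|W(s)|}{s^2}\,ds\le K\Big(\rho+\frac{Lb}{\eta}\Big).\tag{2.7}$$

**Proof** The set $E$ is compact, because $\partial h$ has a closed graph. Let $W$ be the set of all values of $h(P(y)+z)$ on $E$. For $t\in W$, let $a(t)$ be the least value of $\|P'(y)^T\lambda\|$ over the points of $E$ at which $h(P(y)+z)=t$. Then $W(s)=\{t\in W:a(t)\le s\}$, so by Fubini's theorem the left side of (2.7) equals

$$\int_W\frac{dt}{\max\{\eta,a(t)\}}.\tag{2.8}$$

Collect the coefficients of $P$, the position and side of $Q$, and the numbers $b$ and $L$ into a parameter $\pi$. By (a), all the sets above are fibres of semialgebraic sets that depend only on $h$, $n$ and $p$. Thus (b) bounds the number of components of $W(s)$ uniformly in $(\pi,s)$. It also provides a minimizer $(y(t),z(t),\lambda(t))$ in the definition of $a(t)$ that is a semialgebraic function of $(\pi,t)$.

Let $W^\circ$ consist of the interior points of $W$ near which every coordinate of $y(\cdot)$ and $z(\cdot)$ is $C^1$ with a derivative of constant sign, zero being counted as a sign. By (c), the set $W\setminus W^\circ$ is finite. By (a) and (b), $W^\circ$ is a union of at most $K_0$ disjoint open intervals, where $K_0$ is independent of $\pi$. On each of them every coordinate of $y$ and $z$ is monotonic. The integrals of $\|y'\|$ and $\|z'\|$ over such an interval are therefore at most $n\rho$ and $2mb$ respectively.

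Put $u(t)=P(y(t))+z(t)$, so that $h(u(t))=t$. For $t\in W^\circ$, the subgradient inequality gives

$$\tilde t-t\ge\lambda(t)^T\big(u(\tilde t)-u(t)\big)$$

for all $\tilde t$ near $t$. Letting $\tilde t\to t$ from both sides, we obtain

$$1=\lambda(t)^Tu'(t)\le a(t)\|y'(t)\|+L\|z'(t)\|.$$

The integrand of (2.8) is thus at most $\|y'(t)\|+L\|z'(t)\|/\eta$ on $W^\circ$. Hence (2.8) is at most $K_0(n\rho+2mLb/\eta)$. □

From now on $\|f\|_r$ denotes the largest absolute value on $\Omega$ of a partial derivative of order at most $r$ of a component of $f$, order zero included. In the rest of this section, $C$, $C_1$ and $C_2$ denote constants that depend only on $c_1,\dots,c_6$, $\bar\Delta$, $n$, $m$, $h$, $D$, $r$ and an upper bound on $\|f\|_r$. In statements about polynomial maps we take $r=2$, and the constants may also depend on the degree.

We pass from polynomials to $C^r$ maps by Taylor expansion on small cubes. This is the method of the quantitative Sard theorem of Yomdin (1983).

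**Lemma 2.7** *Let $h$ be convex and semialgebraic. If $f\in C^r$ for an integer $r\ge3$, then $I\le C\delta^{-(n-1)/(r-1)}$. If $f$ is polynomial, then $I\le C$.*

**Proof** Let $s\ge\delta$, and let $x\in D'$ satisfy $\chi(x)\le s$. Let $d$ minimize $\ell(x,d)+2s\|d\|$ subject to $\|d\|\le\tau$. Comparison with the zero vector shows that

$$2s\|d\|\le F(x)-\ell(x,d)\le\tau\chi(x)\le\tau\min\{s,G\}.\tag{2.9}$$

Hence $\|d\|\le\tau/2$, and the constraint is inactive. By the sum and chain rules for convex functions (Rockafellar, 1970, Theorems 23.8 and 23.9), there is a vector $\lambda$ such that

$$\lambda\in\partial h(f(x)+J(x)d),\qquad\|J(x)^T\lambda\|\le2s,\qquad\|\lambda\|\le L.\tag{2.10}$$

Put $\rho=\delta^{1/(r-1)}$, so that $\delta^{1/2}\le\rho\le1$. Divide $\Omega$ into at most $C\rho^{-n}$ closed cubes $Q$ of side at most $\rho$. Let $P_Q$ be the Taylor polynomial of $f$ of degree $r-1$ at the centre of $Q$. On $Q$ we have

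$$\|f-P_Q\|\le C\rho^r=C\delta\rho,\qquad\|J-P_Q'\|\le C\rho^{r-1}=C\delta.$$

The point $y=x+d$ lies in one of the cubes $Q$. Set $z=f(x)+J(x)d-P_Q(y)$. Since $J$ is Lipschitz continuous on $\Omega$ and $\tau\le\delta\le\min\{\rho,s\}$, we have

$$\|z\|\le C\tau^2+C\delta\rho\le C_1\delta\rho,\qquad\|P_Q'(y)^T\lambda\|\le2s+CL(\tau+\delta)\le C_2s.$$

Let $W_Q(\cdot)$ be the sets of Lemma 2.6 for $P_Q$, $Q$ and $b=C_1\delta\rho$. By (2.10), the number $\ell(x,d)=h(P_Q(y)+z)$ belongs to $W_Q(C_2s)$. By (2.9), $F(x)$ exceeds this number by an amount between $0$ and $\delta\min\{s,G\}$. Each $W_Q(C_2s)$ is a union of at most $K$ intervals or points, so

$$|V(s)|\le\sum_Q\big(|W_Q(C_2s)|+K\delta\min\{s,G\}\big).\tag{2.11}$$

We divide by $s^2$ and integrate, using (2.7) with $\eta=C_2\delta$. The result is

$$I\le C\rho^{-n}\big[\rho+\delta(1+\log(G/\delta))\big]\le C\rho^{1-n},$$

where the last step uses $\rho\ge\delta^{1/2}$. This proves the first assertion.

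If $f$ is polynomial, we use the single cube $Q=\Omega$, with $P_Q=f$ and $b=C_1\delta^2$. Then (2.11) holds as before, and it gives $I\le C[1+\delta(1+\log(G/\delta))]\le C$. □

We can now prove the main theorem.

**Theorem 2.8** *Let $h$ be convex and semialgebraic, and let $f\in C^r$ for an integer $r\ge3$. If $0<\delta\le\min\{1,\Delta_1\}$ and (2.1) holds, then*

$$\sum_{k=1}^N\frac1{M_k}\le C\delta^{-\beta},\qquad\beta=1+\min\Big\{1,\frac{n-1}{r-1}\Big\}.\tag{2.12}$$

*If $f$ is polynomial, then the bound holds with $\beta=1$. The constant $C$ is independent of $\delta$, $N$, $\Delta_1$ and the sequence $\{M_k\}$.*

**Proof** We have $\omega(t)\le C_1t$ for some $C_1>0$, so $\tau=\delta\min\{1,\kappa/(LC_1)\}$ satisfies (2.2). In (2.5) we use the smaller of the bounds on $I$ given by (2.6) and Lemma 2.7. □

**Corollary 2.9** *Let $h$, $f$, $\delta$ and $\beta$ be as in Theorem 2.8, and let all the iterates lie in $D$. Suppose that $\|B_k\|\le ck^\alpha$, where $c\ge1$ and $0\le\alpha\le1$. Then the number of iterations before the first one with $\psi(x_k)<\delta$ is at most*

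$$(cC\delta^{-\beta})^{1/(1-\alpha)}\quad\text{if }\alpha<1,\qquad\qquad\exp(cC\delta^{-\beta})\quad\text{if }\alpha=1.$$

*In particular, linear growth of $\|B_k\|$ gives $\min_{k\le N}\psi(x_k)=O((\log N)^{-1/\beta})$.*

**Proof** Take $M_k=ck^\alpha$. The left side of (2.12) is at least $N^{1-\alpha}/c$ if $\alpha<1$, and at least $(\log N)/c$ if $\alpha=1$. □

Condition (1.2) has been used only through Lemma 2.1. When $m=1$ and $h(y)=y$, that lemma also follows from the usual Cauchy condition

$$\mathrm{pred}_k\ge\tfrac12c_1\|\nabla f(x_k)\|\min\{\Delta_k,\|\nabla f(x_k)\|/M_k\}.$$

In the smooth case, therefore, all the results above hold for such steps too.

## 3. The Examples

Until the last example we take $m=1$ and $h(y)=y$, so that $\psi=\|\nabla f\|$. We suppose that the subproblems are solved exactly and that a successful iteration never reduces the step bound.

The exponent 1 is attained by a linear function whose gradient has norm $\delta\le\Delta_1$. With $B_k=M_k\mathrm{Id}$ the steps have length $\delta/M_k$, so crossing $D$ requires $\sum1/M_k$ to be of order $\delta^{-1}$. Thus Theorem 2.8 is sharp for polynomials and for $n=1$.

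For $n\ge2$ we use a function with many flat pieces at different heights. It is a finite version of the counterexamples to Sard's theorem that go back to Whitney (1935). The device of adding functions of one variable is that of Grinberg (1985).

**Theorem 3.1** *Let $n\ge2$ and $r\ge2$ be integers, let $\beta$ be given by (1.4), let $\Lambda>0$, and let $D$ be a cube of diameter at most $\min\{1,\Delta_1\}$. There are positive numbers $c$ and $\delta_0$, depending only on $n$, $r$, $\Lambda$ and $D$, such that for each $\delta\in(0,\delta_0]$ there are a point $x_1$ and a function $f\in C^\infty(\mathbb R^n)$ with the following properties.*

*All partial derivatives of $f$ of order at most $r$ are bounded by $\Lambda$. For every nondecreasing sequence $M_k\ge1$, one can choose positive definite matrices with $\|B_k\|\le M_k$ so that (2.1) holds either for all $N$, or for some $N$ satisfying*

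$$\sum_{k=1}^N\frac1{M_k}\ge\begin{cases}c\,\delta^{-\beta},&r\ne n,\\ c\,\delta^{-\beta}\,(\log(1/\delta))^{-n},&r=n.\end{cases}\tag{3.1}$$

**Proof** We may take $D=[0,a]^n$. Let $\varepsilon\in(0,\frac18]$ be a constant to be fixed below, and define $\rho$ and $w$ by

$$\delta=\varepsilon\rho^{r-1},\qquad w=\delta\rho=\varepsilon\rho^r.$$

We take $\delta_0$ so small that $\rho\le a/2$. Then $\delta\le\rho/8$.

*The function.* For an integer $\nu\ge0$, place closed intervals $H_0,\dots,H_{2^\nu-1}$ of length $\rho$ from left to right, starting at the origin. Between $H_{i-1}$ and $H_i$ leave a gap of length $\rho\,2^{nj/r}$, where $2^j$ is the largest power of 2 that divides $i$. The total length is $\rho\Theta_\nu$, where

$$\Theta_\nu=2^\nu+\sum_{j=0}^{\nu-1}2^{\nu-1-j}\,2^{nj/r}.$$

Choose the largest $\nu$ for which $\rho\Theta_\nu\le a$.

For $i=\sum_jb_j2^j$ with $b_j\in\{0,1\}$, put $v(i)=\sum_jb_j2^{nj}$. Let $\sigma:\mathbb R\to\mathbb R$ equal $wv(i)$ on $H_i$, and extend it by constants to the left of the first interval and to the right of the last. On each gap, join the neighbouring values by a rescaled copy of one fixed $C^\infty$ step function that is constant near both ends.

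If $2^j$ is the largest power of 2 dividing $i$, then $0<v(i)-v(i-1)\le2^{nj}$. Thus $\sigma$ rises by at most $\varepsilon l^r$ across a gap of length $l$. The gaps have total length at most 1, so $\sigma$ and its first $r$ derivatives are bounded by a constant multiple of $\varepsilon$.

We call each product $H_{i_1}\times\dots\times H_{i_n}$ a cell. On this cell the function

$$\Phi(x)=\sum_{j=1}^n2^{j-1}\sigma(x^{(j)}),\qquad x=(x^{(1)},\dots,x^{(n)}),$$

equals $w$ times the integer obtained by interleaving the binary digits of $i_1,\dots,i_n$. Hence for each $i=0,\dots,2^{n\nu}-1$ there is exactly one cell on which $\Phi=iw$. Let $a_i$ be its centre.

Since $n\ge2$ and $\|a_{i-1}-a_i\|\ge\rho$, for each $i\ge1$ there is a unit vector $e_i$ with

$$e_i^T(a_{i-1}-a_i)=\rho/2.\tag{3.2}$$

Let $e_0$ be any unit vector. Fix a $C^\infty$ function $\zeta$ that equals 1 near the ball $\|x\|\le\frac14$ and has its support in $\|x\|<\frac12$. Define

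$$f(x)=\Phi(x)-\delta\sum_i\zeta\Big(\frac{x-a_i}\rho\Big)\,e_i^T(x-a_i).$$

The terms of the sum have disjoint supports. After multiplication by $\delta$, their derivatives of order $j\le r$ are bounded by a constant multiple of $w\rho^{-j}\le\varepsilon$. We can therefore fix $\varepsilon$, depending only on $n$, $r$ and $\Lambda$, so that $f$ has the required bounds. When $\|x-a_i\|\le\rho/4$ we have

$$f(x)=iw-\delta e_i^T(x-a_i),\qquad\nabla f(x)=-\delta e_i.\tag{3.3}$$

*The iterations.* Let $x_1$ be the centre of the highest cell. Every iterate will have the form $x_k=a_i+te_i$ with $0\le t\le\rho/4$, so that $x_k\in D$ and $\psi(x_k)=\delta$. Every iteration will be successful, so $\Delta_k\ge\Delta_1$, and any step between points of $D$ is feasible.

If $t<\rho/8$, take $B_k=M_k\mathrm{Id}$. The exact step is $d_k=(\delta/M_k)e_i$. The new value of $t$ is at most $\rho/4$, and $\mathrm{ared}_k=2\,\mathrm{pred}_k$ by (3.3).

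If $t\ge\rho/8$ and $i\ge1$, put $d=a_{i-1}-x_k$, $g=-\delta e_i$ and $\theta=-g^Td$. By (3.2), $\theta=\delta(\rho/2-t)$ lies in $[w/4,w/2]$. Take

$$B_k=\frac{gg^T}{\theta}+\frac12\Big(\mathrm{Id}-\frac{dd^T}{\|d\|^2}\Big).$$

This matrix is positive definite because $g^Td\ne0$, and

$$\|B_k\|\le4\delta/\rho+\tfrac12\le1\le M_k.$$

Since $B_kd=-g$, the exact step is $d$. We have $\mathrm{pred}_k=\theta/2\le w/4$ and $\mathrm{ared}_k=w-\delta t\ge3w/4$. The iteration is successful, and $x_{k+1}=a_{i-1}$.

*The count.* If $t$ never reaches $\rho/8$ in some cell, then (2.1) holds for all $N$. Otherwise let $x_N$ be the first iterate with $i=0$ and $t\ge\rho/8$. Each cell contributes at least $\rho/(8\delta)$ to the sum of $1/M_k$, so

$$\sum_{k=1}^N\frac1{M_k}\ge\frac{2^{n\nu}\rho}{8\delta}.\tag{3.4}$$

According as $r>n$, $r=n$ or $r<n$, the number $\Theta_{\nu+1}$ is at most a constant multiple of $2^\nu$, $(\nu+1)2^\nu$ or $2^{n\nu/r}$. We also have $\rho\Theta_{\nu+1}>a$ and $2^\nu\le1/\rho$. In the three cases, therefore, $2^{n\nu}$ is at least a positive constant multiple of

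$$\rho^{-n},\qquad(\rho\log(1/\rho))^{-n},\qquad\rho^{-r}.$$

Substituting $\rho=(\delta/\varepsilon)^{1/(r-1)}$ in (3.4) gives (3.1). □

With $M_k=k^\alpha$, Theorem 3.1 shows that for $r\ne n$ the orders $\delta^{-\beta/(1-\alpha)}$ and $\exp(\Theta(\delta^{-\beta}))$ of Corollary 2.9 are attained. The function in the theorem depends on $\delta$, but the exponent cannot be reduced for a single function either.

**Corollary 3.2** *Let $n\ge2$ and $r\ge2$, and let $M_k\ge1$ be nondecreasing with $\sum1/M_k=\infty$. There are a function $f\in C^r(\mathbb R^n)$, a run of the algorithm with bounded iterates and $\|B_k\|\le M_k$, and sequences $\delta_j\downarrow0$ and $N_j$, such that*

$$\min_{k\le N_j}\psi(x_k)\ge\delta_j,\qquad\sum_{k=1}^{N_j}\frac1{M_k}\ge\delta_j^{-\beta+1/j}\qquad(j=1,2,\dots).$$

**Proof** Inside a cube of diameter $\min\{1,\Delta_1\}$, choose cubes $D_j$ and $C^\infty$ functions $\xi_j$ with disjoint compact supports such that $\xi_j=1$ near $D_j$. Choose numbers $\Lambda_j>0$, with $\Lambda_{j+1}\le\Lambda_j/4$, that decrease so quickly that

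$$f=\sum_j\xi_j\,(3\Lambda_j+f_j)$$

converges in $C^r$ whenever the derivatives of each $f_j$ of order at most $r$ are bounded by $\Lambda_j$.

Let $f_j$ be the function constructed above for $D_j$, $\Lambda_j$ and $\delta_j$. Here the numbers $\delta_j\le\Lambda_j$ are decreasing. They are taken so small that the right side of (3.1) is at least $\delta_j^{-\beta+1/j}$, and that the corresponding $\rho$ is at most the distance from $D_j$ to $D_{j+1}$.

The centres of the cells do not depend on the vectors $e_i$. We may thus choose the free vector $e_0$ of $f_j$ by (3.2), taking $a_{-1}$ to be the centre of the highest cell in $D_{j+1}$. The step to that centre is produced in the same way as the other steps between cells. It is successful, because

$$\mathrm{ared}_k\ge2\Lambda_j-4\Lambda_{j+1}\ge\Lambda_j\ge\delta_j\ge\mathrm{pred}_k.$$

Since $\sum1/M_k$ diverges, every cell is left after finitely many iterations. Let $N_j$ be the index of the last iterate in $D_j$, and apply (3.4) to the iterations in $D_j$. □

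Finally we show that Theorem 2.8 becomes false if the word "semialgebraic" is deleted.

**Theorem 3.3** *There are an integer $n$, a constant $A\ge1$ and a convex function $h:\mathbb R^n\to\mathbb R$ with the following property. Let $c_1\le1/(A+1)$ and $0<\delta\le\min\{1,\bar\Delta\}$. Then, for a quadratic map $f$ with coefficients bounded by $A$, there is a run with $\Delta_1=\delta$ and $M_k=2A$ for which (2.1) holds with $D=[-1,1]^n$ and $N=\lfloor\delta^{-2}\rfloor$.*

**Proof** By the embedding theorem of Assouad (1983), the interval $[0,1]$ with the metric $|t-t'|^{1/2}$ has a bi-Lipschitz embedding in a Euclidean space. After translation and scaling, we obtain $n$, $A\ge1$ and a map $\gamma:[0,1]\to\mathbb R^{n-1}$ with $\gamma(0)=0$ and

$$\|\gamma(t)-\gamma(t')\|^2\le|t-t'|\le A\|\gamma(t)-\gamma(t')\|^2.\tag{3.5}$$

Write points of $\mathbb R^n$ as $(u,v)$ with $u\in\mathbb R^{n-1}$, and define

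$$h(u,v)=v+\max_{0\le t\le1}\{-t+2A\gamma(t)^Tu-A\|\gamma(t)\|^2\},\qquad f(u,v)=(u,\ \delta v-A\|u\|^2).$$

The function $h$ is finite, convex and independent of $\delta$. For $d=(d_u,d_v)$ we have

$$F(u,v)=\delta v+\max_{0\le t\le1}\{-t-A\|u-\gamma(t)\|^2\},\qquad\ell(x,d)=F(x+d)+A\|d_u\|^2.$$

The choice $d=(0,-1)$ shows that $\psi\ge\delta$ everywhere, and (3.5) gives $F(\gamma(t),0)=-t$.

Take $\Delta_k=\delta$ and $B_k=\mathrm{diag}(-2A,\dots,-2A,0)$, so that $\phi_k(d)=F(x_k+d)$. For $k\le N+1$ let $x_k=(\gamma(t_k),0)$, where $t_k=(k-1)\delta^2$. These points lie in $D$. The step $d_k=x_{k+1}-x_k$ has length at most $\delta$, and $\mathrm{pred}_k=\mathrm{ared}_k=\delta^2$, so the iteration is successful.

Choosing $t=t_k$ in the maximum that defines $F$ shows that $\phi_k(d)\ge\phi_k(0)-(A+1)\delta^2$ throughout the trust region. Hence (1.2) holds, and the run is one of those allowed in Section 1. □

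## References

P. Assouad (1983), "Plongements lipschitziens dans $\mathbb R^n$", *Bulletin de la Société Mathématique de France* 111, 429–448.

S. Bubeck and D. Mikulincer (2020), "How to trap a gradient flow", *Proceedings of the 33rd Conference on Learning Theory*.

C. Cartis, N.I.M. Gould and Ph.L. Toint (2011), "On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming", *SIAM Journal on Optimization* 21, 1721–1739.

D. D'Acunto and K. Kurdyka (2021), "Bounding the length of gradient trajectories", *Annales Polonici Mathematici* 127, 13–50.

Y. Diouane, M.L. Habiboullah and D. Orban (2024), "Complexity of trust-region methods in the presence of unbounded Hessian approximations", Cahier du GERAD G-2024-43.

L. van den Dries and C. Miller (1996), "Geometric categories and o-minimal structures", *Duke Mathematical Journal* 84, 497–540.

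G.N. Grapiglia, J. Yuan and Y. Yuan (2015), "On the convergence and worst-case complexity of trust-region and regularization methods for unconstrained optimization", *Mathematical Programming* 152, 491–520.

S. Gratton, C.-K. Sim and Ph.L. Toint (2024), "Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$", arXiv:2408.09124.

E.L. Grinberg (1985), "On the smoothness hypothesis in Sard's theorem", *American Mathematical Monthly* 92, 733–734.

C. Josz (2023), "Global convergence of the gradient method for functions definable in o-minimal structures", *Mathematical Programming* 202, 355–383.

K. Kurdyka (1998), "On gradients of functions definable in o-minimal structures", *Annales de l'Institut Fourier* 48, 769–783.

G. Leconte and D. Orban (2023, revised 2025), "Complexity of trust-region methods with potentially unbounded Hessian approximations for smooth and nonsmooth optimization", arXiv:2312.15151.

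M.J.D. Powell (1984), "On the global convergence of trust region algorithms for unconstrained minimization", *Mathematical Programming* 29, 297–303.

J. Rieussec and F. Bastin (2026), "Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity", arXiv:2606.30202.

R.T. Rockafellar (1970), *Convex Analysis*, Princeton University Press.

Ph.L. Toint (1988), "Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space", *IMA Journal of Numerical Analysis* 8, 231–252.

S.A. Vavasis (1993), "Black-box complexity of local minimization", *SIAM Journal on Optimization* 3, 60–80.

H. Whitney (1935), "A function not constant on a connected set of critical points", *Duke Mathematical Journal* 1, 514–517.

Y. Yomdin (1983), "The geometry of critical and near-critical values of differentiable mappings", *Mathematische Annalen* 264, 495–515.

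Y. Yuan (1985), "Conditions for convergence of trust region algorithms for nonsmooth optimization", *Mathematical Programming* 31, 220–228.
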